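# The Global Geometry of Recourse in Deep Random Networks: Effective Width and the Depth Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed-form recourse step acts through the Jacobian of the model. The Jacobian of a random network of width $n$ and depth $L$ has only about $n/L$ singular values that are not negligible. We ask whether a user who may move any distance and make any number of queries can reach more, and we prove that, up to logarithms, the user cannot.

Suppose that the neurons of each layer are independent and identically distributed and do not expand distances in mean square. For every input distribution and $L\le n/\log n$, the last layer observed at signal-to-noise ratio $t$ carries at most about $(n/4L)\log^2t$ nats. No activation or weight law is assumed, unequal widths enter through $(\sum_l1/n_l)^{-1}$, and the constant $1/4$ is attained.

Under mild regularity the collapse holds for all inputs at once. For ReLU and Softplus networks with Gaussian or uniform He weights and $L\le n$, the image of the whole unit ball is covered by $\exp(O((n/L)\log^5n))$ balls of polynomially small radius. The factor $n/L$ cannot be improved.

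Two consequences for recourse follow. A Gaussian user in dimension $n$ can take on the representation of another user, and with it the decisions of every Lipschitz head, at relative cost $L^{-1/2}$ up to a logarithm. On the other hand, only about $n/L$ heads can be steered independently, at any cost.

## 1 Introduction

Algorithmic recourse asks which change of features would reverse a model's decision (Wachter et al., 2017). Yueksel (2026) studies the cheapest answer, one Newton step along the gradient of the score. That paper shows that the curvature along the ray decides, to leading order, whether the step succeeds, and it measures what further queries on the ray can add. Its theory is local, and it reports that the hypotheses fail at most audited points of a deep network.

This paper asks what a user can reach in a deep network once the restriction to a linearization is dropped. We consider scores $f=g\circ h_L$, where $h_L$ is a random network of depth $L$ and the head $g$ is arbitrary and may be trained. To first order the answer is known. A product of $L$ random $n\times n$ matrices has about $n/L$ relevant directions (Newman, 1986), so a closed-form step controls that many features.

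This says nothing about the image of the nonlinear map. A curve has rank one everywhere and can still pass close to every point of a ball, and a ReLU network has exponentially many linear pieces with different Jacobians. Search might therefore recover the dimensions that the Jacobian has lost. We show that it does not.

(i) For every input distribution, a network of independent neurons transmits no more information, to leading order, than a linear Gaussian network does on Gaussian inputs (Theorem 4.1). The bound is explicit, holds at every width and depth, and uses only second moments.

(ii) The entire image, including inputs chosen with full knowledge of the weights, has metric entropy $n/L$ up to logarithms (Theorem 5.1 and Corollary 5.2).

(iii) The constant in the first bound and the order $n/L$ in the second are sharp (Proposition 5.3).

(iv) Recourse that is valid for all heads at once is therefore cheap, while most combinations of outcomes from many heads cannot be obtained at all (Section 6).

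Proofs are in supplement S1.

**Related work.** *Recourse and adversarial examples.* One gradient step flips the output of a random network of fixed depth (Bubeck et al., 2021; Bartlett et al., 2021; Montanari and Wu, 2022). Bartlett et al. also show that a Gaussian ReLU network on $\mathbb R^d$ is nearly constant when $L\ge d^3$ and $(Ld)^{20}\le n\le e^{\sqrt L}$. In that regime $n/L$ is far larger than $d$, so the effect studied here is absent. Sabour et al. (2016) and Jacobsen et al. (2019) observed that very different inputs can be given nearly the same deep representation. Corollary 6.1 proves such an effect for random networks. It uses concentration of measure in the way that Fawzi et al. (2018) do for a single classifier.

*Signal propagation.* Mean-field theory follows two inputs through an infinitely wide network (Poole et al., 2016). Loss of dimension at finite width is known for the Jacobian at a fixed input (Duvenaud et al., 2014; Pennington et al., 2017) and has been studied for the rank of a fixed batch (Daneshmand et al., 2020). Uniform results for Gaussian ReLU networks control distances and covering numbers layer by layer (Giryes et al., 2016), Lipschitz constants (Dirksen et al., 2025), and the separation of inputs in wide networks (arXiv:2612.30696). We know of no earlier bound of order $n/L$ for the image of a nonlinear network.

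*Information.* For Gaussian weights, fixed depth and diverging widths, the mutual information is described by a replica formula (Reeves, 2017; Gabrié et al., 2018; Chen and Xia, 2023). Our one-layer inequality has the form of the replica upper bound for random linear estimation (Korada and Macris, 2010; Reeves and Pfister, 2019). Its proof exchanges one observation at a time, as in Franz and Leone (2003). What we add is its validity for arbitrary nonlinear neurons and arbitrary inputs, with an error small enough to iterate, and a version that controls exceptional inputs. The latter uses the information of Sibson (1969), a monotonicity under contractions like that of Mourtada (2023), and the ellipsoid coverings of Douady and Oesterlé (1980).

## 2 Networks of Independent Neurons

Let $n_0=d$, and let $n_1,\dots,n_L$ be the widths. A *network of independent neurons* is given by $h_0(x)=x$ and $h_l=F_l\circ h_{l-1}$, where
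$$F_l(u)=n_l^{-1/2}\big(\psi_{l,1}(u),\dots,\psi_{l,n_l}(u)\big).$$
The neurons $\psi_{l,i}:\mathbb R^{n_{l-1}}\to\mathbb R$ are random continuous functions. Conditionally on the earlier layers they are independent and identically distributed, and their law may depend on those layers.

Layer $l$ has *gain* at most $\chi_l$, a positive constant, if under the same conditioning
$$\mathbb E\big(\psi_{l,1}(u)-\psi_{l,1}(u')\big)^2\le\chi_l|u-u'|^2\qquad\text{for all }u,u'.$$

Standard initializations have gain at most one. Let $\mathbb Eww^\top=I$.

- The neuron $\sigma(w^\top u+b)$ has gain at most one for every 1-Lipschitz $\sigma$, such as $\tanh$.
- A *He neuron* is $\sqrt2\,\sigma(w^\top u+b)$, with $(w,b)$ symmetric and $\sigma$ the ReLU or the Softplus. The increments of $\sigma(z)$ and $-\sigma(-z)$ have the same sign and add up to the increment of $z$. Their squares therefore add up to at most its square, and symmetry gives gain at most one.

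The *effective width* and the *total gain* are
$$n_{\rm eff}=\Big(\sum_{l=1}^L\frac1{n_l}\Big)^{-1},\qquad G=\prod_{l=1}^L\chi_l\Big(1+\frac{5\log(n_l+4)}{n_l}\Big).$$
For equal widths, $n_{\rm eff}=n/L$. If also $\chi_l=1$ and $L\le n/\log n$, then $G$ is bounded by an absolute constant.

Norms are Euclidean and logarithms are natural. We write $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$, and $N(S,\varepsilon)$ for the least number of balls of radius $\varepsilon$ that cover $S$.

## 3 The First-Order Barrier

We first record the classical computation that limits a linearized step.

**Proposition 3.1 (reach of a linearization).** *Let $T\le n$ and $J=D_T\cdots D_1$, where the $D_l$ are $n\times n$. Suppose that, conditionally on the past, the rows of $\sqrt nD_l$ are independent and identically distributed with second-moment matrix at most $I$. For $\lambda\ge1$, the image of the unit ball under $J$ is covered by at most $\det(I+\lambda^2J^\top J)$ balls of radius $\sqrt n/\lambda$, and*
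$$\mathbb E\det(I+\lambda^2J^\top J)\le(n+1)\exp\Big(\frac n{2T}\big(1+\log(n\lambda^2)\big)^2\Big).$$

The Jacobian at a fixed input of a network of differentiable neurons with gain one satisfies the hypothesis. At polynomial precision, the moves predicted by the linearization thus carry $O((n/L)\log^2n)$ nats. The next two sections remove the linearization.

## 4 The Information Barrier

Let $X$ be a random input with finite variance and $Z$ a standard Gaussian vector, with $X$, $Z$ and the network independent. Define
$$I_l(t)=I\big(X;\sqrt t\,h_l(X)+Z\ \big|\ \text{network}\big).$$
This is the information available to an observer who knows all the weights and sees layer $l$ with noise $t^{-1/2}$ per coordinate.

**Theorem 4.1 (information barrier).** *For every network of independent neurons, every input distribution, every $t>0$ and every $K\ge1$,*
$$I_L(t)\le\Big(1+\frac1K\Big)\frac{n_{\rm eff}}4\left[1+\log_+^2\frac{KGt\operatorname{Var}X}{n_{\rm eff}}\right].$$

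Reciprocal widths add, so many wide layers act like one narrow layer. The design of the neuron enters only through the gain, inside the logarithm. For example, take equal widths and $\operatorname{Var}X=n$. Keeping a constant number of nats per coordinate then requires $Gt\ge e^{c\sqrt L}$ for large $L$, so either the amplification or the precision must be superpolynomial in the depth.

The theorem follows from an inequality for one layer. Put $\bar I_l(t)=\int_0^1I_l(\rho t)\,d\rho$.

**Lemma 4.2 (one layer).** *For all $t>0$ and $\eta\ge0$,*
$$\bar I_l(t)\le\bar I_{l-1}\Big(e^{-\eta}\chi_l\Big(1+\frac{5\log(n_l+4)}{n_l}\Big)t\Big)+\frac{n_l\eta^2}4 .$$

Lowering the signal-to-noise ratio by $e^{-\eta}$ has a cost quadratic in $\eta$. A large attenuation is therefore cheap when it is spread over many layers.

## 5 The Global Barrier

Theorem 4.1 concerns inputs drawn independently of the network. A user who searches chooses the input after seeing the weights and may find a point of exponentially small probability. To control these points we need some regularity.

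Let all widths equal $n\ge3$. Fix $A,B\ge1$ and a closed *operating range* $\mathcal U\subset\{u\in\mathbb R^n:|u|\le B\}$. Suppose that every neuron after the first layer has the form $\psi=\max(\psi^+,\psi^-)$, with two $C^1$ *branches* that may coincide. Conditionally on the earlier layers, assume the following.

- **(R1)** For $u\ne u'$, $\ \mathbb E\exp\big((\psi^\pm(u)-\psi^\pm(u'))^2/(A^2|u-u'|^2)\big)\le2$.
- **(R2)** With probability at least $1-n^{-3}$, both gradients $\nabla\psi^\pm$ are $B$-Lipschitz.
- **(R3)** For each $u\in\mathcal U$ and $r>0$, with probability at least $1-B\sqrt r$ the neuron equals one of its branches on the whole ball of radius $r$ about $u$.

**Theorem 5.1 (global barrier).** *Assume (R1)–(R3) and gains at most one, and let $0<\varepsilon\le1$. With probability at least $1-2/n$, the set*
$$\mathcal R=\{h_L(x):x\in\mathbb R^d,\ h_1(x),\dots,h_L(x)\in\mathcal U\}$$
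*satisfies*
$$\log N(\mathcal R,\varepsilon)\le C\,\frac n{\min(L,n)}\log^5\frac{nB}\varepsilon,$$
*where $C$ depends only on $A$.*

The curvature bound $B$ enters only through a logarithm, and the input dimension does not enter. Condition (R3) is automatic for smooth neurons. For a bounded smooth activation such as $\tanh$ with sub-Gaussian weights, $\mathcal U$ can be a ball that contains every hidden vector. Then $\mathcal R$ is the image of all of $\mathbb R^d$. For He neurons the operating range can also be removed.

**Corollary 5.2 (ReLU and Softplus).** *Consider He neurons with width $n$ and depth $L\le n$, with all weights and biases independent. Let the weights have a fixed symmetric sub-Gaussian law with variance one and bounded density. Let the biases have a symmetric law with $\mathbb Eb^2\le1$, where $b=0$ is allowed. For $0<\varepsilon\le1$, with probability at least $1-C/n$,*
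$$\log N\big(h_L(\{|x|\le1\}),\varepsilon\big)\le C\,\frac nL\log^5\frac{nd}\varepsilon,$$
*where $C$ depends only on the weight law.*

**Proposition 5.3 (sharpness).** *Take $d=n$, equal widths, Gaussian weights and no biases.*

*(a) For linear neurons and $X\sim N(0,I)$, let $L\to\infty$ with $L\le n/\log n$ and $\log L\ll\log t\ll L$. Then $I_L(t)=(1+o(1))\frac n{4L}\log^2t$.*

*(b) For He ReLU neurons and $C\le L\le n$, with probability at least $1-C/n$,*
$$\log N\big(h_L(\{|x|\le1\}),n^{-8}\big)\ge\lfloor n/L\rfloor\log n .$$

The metric entropy of the image of the standard random ReLU network is thus determined up to a power of $\log n$, at every depth up to the width.

## 6 Consequences for Recourse

A recommendation can fail when the head is retrained (Upadhyay et al., 2021). It survives every such change if it reproduces the representation of a user who remains accepted. Depth makes this cheap.

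**Corollary 6.1 (recourse for all heads at once).** *Let $X$ and $X'$ be independent $N(0,I_d)$ inputs, independent of a network of independent neurons, and put $\mathcal I=I_L(\varepsilon^{-2})$. There is a random input $\tilde X$, distributed as $N(0,I_d)$ given the network, such that*
$$\mathbb E|\tilde X-X'|^2\le2\,\mathcal I,\qquad\mathbb E|h_L(\tilde X)-h_L(X)|^2\le4\varepsilon^2\mathcal I .$$

The user $X'$ moves to $\tilde X$ and receives every decision that a 1-Lipschitz head gives to $X$ with margin above $|h_L(\tilde X)-h_L(X)|$. Take $d=n$, gain one, $L\le n/\log n$ and $\varepsilon\le1$. By Theorem 4.1 the move is then a fraction $O(L^{-1/2}\log(eL/\varepsilon))$ of the typical distance between two users. The recommended point also has exactly the distribution of a genuine user.

The same collapse limits what any amount of effort can achieve.

**Corollary 6.2 (joint outcomes and a bottleneck).** *In the setting of Corollary 5.2, put $k_\star=C(n/L)\log^5(nd/\varepsilon)$. With probability at least $1-C/n$ the following hold.*

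*(a) For any number $k$ of 1-Lipschitz heads $g_i$, chosen after seeing the network, inputs in the unit ball produce at most $e^{k_\star}$ sign vectors $(\operatorname{sign}g_i(h_L(x)))_{i\le k}$ with all margins above $\varepsilon$.*

*(b) There are a linear map $P$ of rank at most $k_\star$ and a 2-Lipschitz map $Q$ such that $|Q(Ph_L(x))-h_L(x)|\le\varepsilon$ for all $|x|\le1$.*

Once $k\ge2k_\star$, all but an exponentially small fraction of the $2^k$ combinations of outcomes are out of reach at this margin.

## 7 Discussion

The barrier comes from the independence of the neurons. An orthogonal linear layer preserves all distances and loses nothing, but its neurons are dependent. Within the class studied here, no activation or weight law removes the barrier at bounded total gain.

**Limitations.** The heads may be trained, but the hidden layers are random. The results therefore do not decide the signed-curvature criterion of Yueksel (2026) for trained deep networks. Residual connections and normalization across neurons fall outside the model. Corollary 6.1 proves that a recommendation exists and gives no efficient way to compute it. We do not know whether the fifth power of the logarithm in Theorem 5.1 can be lowered to the square of the linear case.

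## 8 Conclusion

A network of independent neurons with unit gain has effective width $n/L$, up to logarithms. This holds for a closed-form step, for a random user, and for a user who searches the whole input space. Additional queries can improve where a recommendation lands, but they cannot restore the dimensions that depth has removed.

# Supplementary Material

## S1. Proofs and Derivations

### Notation

To *observe $\varphi(X)$ at strength $t$* is to observe $\sqrt t\,\varphi(X)+Z$ with fresh standard Gaussian noise. Two observations of the same function at strengths $t$ and $t'$ are equivalent to one at strength $t+t'$. The minimum mean-square error (mmse) of any quantity is therefore nonincreasing in each strength.

We use the identity of Guo et al. (2005), also conditionally on side observations. If $\varphi(X)$ has finite variance, the derivative in $t$ of the information about $X$ is one half of the mmse of $\varphi(X)$. In particular, $I_l$ is increasing and concave, $I_l(0)=0$, and $I_0(t)\le t\operatorname{Var}X/2$.

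### Proof of Proposition 3.1

Let $s_i$ be the singular values of $J$. The image of the ball lies in a box with half-sides $s_i$. This box is covered by $\prod_i\max(1,\lceil\lambda s_i\rceil)\le\prod_i(1+\lambda^2s_i^2)$ cubes of half-side $1/\lambda$.

If $k$ independent vectors in $\mathbb R^k$ have the same second-moment matrix $\Sigma'$, their expected squared determinant is $k!\det\Sigma'$. Let the rows of $\sqrt nD$ be independent with common second-moment matrix $\Sigma$. For a fixed $n\times k$ matrix $V$, the Cauchy–Binet formula gives
$$\mathbb E\det(V^\top D^\top DV)=\binom nk\frac{k!}{n^k}\det(V^\top\Sigma V)\le e^{-k(k-1)/(2n)}\|\Sigma\|^k\det(V^\top V).\tag{S1.1}$$
Expand $\det(I+\lambda^2J^\top J)$ in principal minors and apply (S1.1) once per layer. The expectation is at most $\sum_{k=0}^n(n\lambda^2)^ke^{-Tk(k-1)/(2n)}$. Maximizing the exponent over $k$ proves the claim. $\square$

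### Proof of Lemma 4.2

*Outline.* We start with a direct observation of the input of the layer and exchange it for the neurons, one at a time. A neuron adds at most the logarithm of a variance, whereas the direct observation that it replaces is worth the variance itself. The two variances are evaluated at slightly different strengths, and the average over $\rho$ absorbs the difference.

Condition on the earlier layers. Write $U=h_{l-1}(X)$, $n=n_l$, $s=e^{-\eta}$, $a=t/n$ and $c=sa\chi_l$. Define
$$\tau_0=5,\qquad\tau_m=\tau_{m-1}+1+\frac5{m+4}.$$
The increments are at most 2 and $\tau_{m-1}\ge m+4$. Hence
$$\Big(\frac{\tau_m}{\tau_{m-1}}\Big)^2\le\Big(1+\frac2{m+4}\Big)^2\le\tau_m-\tau_{m-1},\qquad\tau_n\le n+5\log(n+4).\tag{S1.2}$$

All information below is conditional on the neurons. Let $g_k(\rho)$ be the information about $U$ from observing the first $k$ neurons at strength $\rho a$ and $U$ itself at strength $\rho c\tau_{n-k}$.

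Fix $k<n$, and put $m=n-k$ and $r=\tau_m/\tau_{m-1}$. The *base experiment* observes the first $k$ neurons at strength $\rho a$ and $U$ at strength $\rho c\tau_{m-1}$. Let $b(\rho)$ be its information and $M(\rho)$ its mmse for $U$.

Neuron $k+1$ is independent of the base experiment. A variance is half the mean squared difference of two independent copies, so the expected posterior variance of $\psi_{k+1}(U)$ is at most $\chi_lM(\rho)$. The capacity bound for a scalar Gaussian channel and the inequality $\log(1+y)\le sy+s-1-\log s\le sy+\eta^2/2$ give
$$g_{k+1}(\rho)-b(\rho)\le\tfrac12\log\big(1+\rho a\chi_lM(\rho)\big)\le\tfrac c2\,\rho M(\rho)+\tfrac{\eta^2}4 .$$

Now raise the direct strength from $\rho c\tau_{m-1}$ to $\rho c\tau_m$ instead. Throughout this increase, every strength is at most its value in the base experiment at $r\rho$. The mmse is therefore at least $M(r\rho)$, and (S1.2) gives
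$$g_k(\rho)-b(\rho)\ge\tfrac c2(\tau_m-\tau_{m-1})\rho M(r\rho)\ge\tfrac c2\,r^2\rho M(r\rho).$$
Since
$$\int_0^1r^2\rho M(r\rho)\,d\rho=\int_0^r\rho M(\rho)\,d\rho\ge\int_0^1\rho M(\rho)\,d\rho,$$
we obtain $\int_0^1g_{k+1}\le\int_0^1g_k+\eta^2/4$.

Sum over $k$. The experiment behind $g_n(\rho)$ includes an observation of $F_l(U)$ at strength $\rho t$. The one behind $g_0(\rho)$ observes only $U$, at strength $\rho s\chi_lt\tau_n/n$. The bound on $\tau_n$ and an average over the earlier layers finish the proof. $\square$

### Proof of Theorem 4.1

For $P\ge0$, apply Lemma 4.2 with $\eta_l=Pn_{\rm eff}/n_l$. Then $\sum\eta_l=P$ and $\sum n_l\eta_l^2=n_{\rm eff}P^2$, so
$$\bar I_L(Kt)\le\tfrac14e^{-P}KGt\operatorname{Var}X+\tfrac14n_{\rm eff}P^2 .$$
Take $P=\log_+(KGt\operatorname{Var}X/n_{\rm eff})$. Monotonicity and concavity give $I_L(\rho Kt)\ge\min(1,\rho K)I_L(t)$. Hence $\bar I_L(Kt)\ge(1-\frac1{2K})I_L(t)$, and $(1-\frac1{2K})^{-1}\le1+\frac1K$. $\square$

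### Proof of Theorem 5.1

*Outline.* We maintain a cover by $e^H$ small balls and halve $H$ repeatedly. Lemmas S1.1 and S1.2 show that such a cover persists, and even becomes finer, while $H$ at most doubles. Lemma S1.3 is a version of Lemma 4.2 with exponential tails. It shows that all but an exponentially small fraction of a finite set merges into far fewer clusters. Applying it repeatedly to the exceptional points exhausts them.

We may assume $L\le n$, since otherwise we use only the last $n$ layers. Put
$$\Lambda=\log(nB/\varepsilon),\qquad p=C_0\Lambda .$$
The constants $c,c_0,C$ depend only on $A$, and $C_0$ is chosen large after them. A volume bound gives
$$\log N(\mathcal U,e^{-p})\le2np.\tag{S1.3}$$
This proves the theorem when $n<p^4$. We therefore assume $n\ge p^4$, so that $n$ and $\Lambda$ are large and $\Lambda/\sqrt n\le1/20$.

We set aside the event, of probability at most $1/n$, on which some neuron violates the Lipschitz bound in (R2). Each lemma starts at an arbitrary layer and is conditional on the past. The *surviving image* of a set is the image of those of its points whose trajectories have stayed in $\mathcal U$.

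We need one moment bound. Let $\xi_1,\dots,\xi_n$ be independent, with $\mathbb E\xi_i^2\le1+1/n$ and $\mathbb Ee^{\xi_i^2/A^2}\le4$. Then $Y=n^{-1}\sum\xi_i^2$ satisfies
$$\mathbb EY^m\le e^{Cm^2/n}\qquad(m\ge1).\tag{S1.4}$$
For $m\le cn$, use $Y^m\le e^{m(Y-1)}$ and Bernstein's bound on the moment generating function. For $m>cn$, use $Y^m\le(mA^2/n)^me^{nY/A^2}$ and $\mathbb Ee^{nY/A^2}\le4^n$. Normalized increments of a neuron satisfy these hypotheses, because they are dominated by the larger increment of its two branches.

**Lemma S1.1 (small balls).** *Let $p^4\le H\le4np$, $p\le q\le H$ and $1\le T\le\min(n,c_0q^2n/H)$. Consider at most $e^{2H}$ balls of radius $r=e^{-q}$. Outside a further event of probability $n^{-10}$, the following hold.*

*(a) During the next $T$ layers, the surviving image of each ball stays within $e^{-0.9q}$ of the image of its center.*

*(b) After $T$ layers, the surviving images are covered by balls of radius $e^{-q-\Lambda}$, at most $\exp(C\Lambda^2n/T)$ times as many as before.*

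*Proof.* Let $x_0,x_1,\dots$ be the trajectory of one center, and put $r_1=e^{-q/2}$. If a neuron of layer $j$ equals a branch on the ball of radius $r_1$ about $x_{j-1}$, call one such branch *admissible*. Otherwise call both admissible.

For a choice $\omega$ of admissible branches, let $D_j^\omega$ have rows $n^{-1/2}\nabla\psi_{j,i}^{\omega_{j,i}}(x_{j-1})$. If some $x_j$ is farther than $r_1$ from $\mathcal U$, we stop at the first such $j$. All later matrices are then set to zero, with a single choice of $\omega$.

*Moments.* Before stopping, (R3) shows that both branches are admissible with probability $\pi\le B\sqrt{2r_1}\le n^{-20}$. Let $\nu$ be the expected counting measure of the admissible gradients of one neuron. Its mass is $1+\pi$. By Fatou's lemma, the gain bound, (R1) and Cauchy–Schwarz, every unit vector $v$ satisfies
$$\int(a^\top v)^2\,d\nu(a)\le1+C\sqrt\pi,\qquad\int e^{(a^\top v)^2/A^2}\,d\nu(a)\le4 .$$
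The expectation of a sum over the admissible choices in one layer is an integral against $\nu^{\otimes n}$. We may therefore apply (S1.1) and (S1.4) to such sums, at the price of a factor $(1+\pi)^n$ per layer. For every product $J^\omega$ of at most $T$ consecutive matrices, (S1.4) gives
$$\mathbb E\sum_\omega|J^\omega v|^{2m}\le2e^{Cm^2T/n}.\tag{S1.5}$$
For the full product and $\lambda=4\sqrt n\,e^\Lambda$, the proof of Proposition 3.1 gives
$$\mathbb E\sum_\omega\det\big(I+\lambda^2(J^\omega)^\top J^\omega\big)\le\exp(C\Lambda^2n/T).\tag{S1.6}$$

Take $m=40H/q$ in (S1.5), and choose $c_0\le1$ so that $Cm^2T/n\le H$. The probability that $|J^\omega v|>e^{q/20}$ for some $\omega$ is then at most $2e^{-3H}$. Take a union over coordinate vectors, intervals of layers and centers. Outside probability $2n^3e^{-H}$, all admissible products have norm at most $M=\sqrt n\,e^{q/20}$.

*Part (a).* We argue by induction up to the stopping time. Suppose that the image of the ball has stayed within $r_1$ of the center's trajectory before layer $j$. Every point of the ball then follows admissible branches through layer $j$. This divides the ball into finitely many closed pieces.

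For two points in the piece $\omega$, each layer $i\le j$ multiplies their difference by a matrix within $Br_1$ of $D_i^\omega$, by (R2). On expanding the product of these matrices, we see that it differs from $J^\omega$ by at most
$$M\big((1+MBr_1)^T-1\big)\le2nBM^2r_1\le e^{-q/4}.\tag{S1.7}$$
The map is thus $2M$-Lipschitz on each closed piece, and hence on the convex ball. Since $2Mr\le e^{-0.9q}<r_1$, the induction continues. At the stopping time the whole image misses $\mathcal U$, so nothing survives afterwards.

*Part (b).* By (S1.7), the image of a piece lies within $2re^{-q/4}$ of a translate of $J^\omega\{|v|\le2r\}$. By Proposition 3.1 it is covered by $\det(I+\lambda^2(J^\omega)^\top J^\omega)$ balls of radius $2r\sqrt n/\lambda+2re^{-q/4}\le re^{-\Lambda}$. Sum over pieces and centers, and apply Markov's inequality to (S1.6). The factor $n^{11}$ that this requires is absorbed into the exponent. $\square$

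**Lemma S1.2 (a cover persists).** *Let $p^4\le H\le4np$ and $T\le n$, and suppose that a set is covered by $e^H$ balls of radius $e^{-p}$. Outside a further event of probability $n^{-9}$, its surviving image after $T$ layers is covered by $e^{2H}$ balls of radius*
$$\exp\big(-0.9\max\{p,(\Lambda HT/n)^{1/3}\}\big).$$

*Proof.* Put $q_j=p+j\Lambda$ and $T_j=\lfloor c_0q_j^2n/H\rfloor\ge c_0q_j^2n/(2H)$. Let $J$ be the first index with $T_0+\dots+T_J>T$. For $j<J$ we have $T_j\le n$, so $q_j\le\sqrt{2H/c_0}$. Hence $q_J\le H$.

Apply Lemma S1.1(b) for $j=0,\dots,J-1$ in turn. The logarithm of the number of balls grows by at most $CH\sum_{j\ge0}(C_0+j)^{-2}\le H$. Part (a) handles the remaining layers and gives radius $e^{-0.9q_J}$. Finally,
$$T\le(J+1)q_J^2n/H\le q_J^3n/(\Lambda H).\qquad\square$$

**Lemma S1.3 (merging).** *Let $p^5\le H\le4np$ and $T=\lceil10^4p^2n/H\rceil$. Let $S$ be a family of at most $e^H$ points of diameter at most $4B$. Outside probability $n^{-10}$, we can remove a fraction at most $e^{-H/(20p^2)}$ of $S$ so that the image of the rest after $T$ layers is covered by $e^{H/10}$ balls of radius $e^{-p}/2$.*

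*Proof.* Let $X$ be uniform on $S$, and set
$$\gamma=p^{-2},\qquad\alpha=\frac1{1-\gamma},\qquad\eta=\frac{20p}T,\qquad s=e^{-\eta}\ge\tfrac12 .$$
Note that $T\le n$ and $T\le Cp^2n/H$.

*Step 1: the functional.* For $f\ge0$ on $S$, write $\|f\|=(\mathbb Ef(X)^\alpha)^{1/\alpha}$. For an observation with conditional densities $P_x(y)$, define
$$\Phi=\int\|P_\cdot(y)\|\,dy\ge1 .$$
Then $\gamma^{-1}\log\Phi$ is Sibson's information of order $\alpha$. Let $\langle\cdot\rangle_y$ and $\operatorname{Var}_y$ refer to the weights on $S$ proportional to $P_x(y)^\alpha$.

A further, conditionally independent observation with densities $Q_x(z)$ multiplies the integrand by $\int\langle Q_\cdot(z)^\alpha\rangle_y^{1/\alpha}dz\ge1$. Suppose that it observes $\varphi(X)$ at a small strength $\delta$. After centering $\varphi$ at $\langle\varphi\rangle_y$, this factor equals
$$\mathbb E_Z\Big\langle e^{\alpha\sqrt\delta\,Z^\top\varphi-\alpha\delta|\varphi|^2/2}\Big\rangle_y^{1/\alpha}=1+\tfrac{\alpha-1}2\,\delta\operatorname{Var}_y\varphi+o(\delta),$$
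uniformly in $y$. The derivative with respect to the strength $t$ of an observation of $\varphi$ is therefore the continuous function
$$\partial_t\Phi=\frac{\alpha-1}2\int\|P_\cdot(y)\|\operatorname{Var}_y\varphi\;dy .\tag{S1.8}$$

*Step 2: one neuron.* Let $u(x)$ be the current image of $x$, and abbreviate $\psi(u(x))$ to $\psi(x)$. Fix $a>0$. Let $\Phi_k(t)$ be the value of $\Phi$, averaged over the neurons, when $k$ neurons of the next layer are observed at strength $a$ and $u(X)$ is observed at strength $t$.

We claim that, with $b=C\gamma aH$ and $m_0=\exp(\gamma\eta^2/2+2e^{-2H})$,
$$\Phi_{k+1}(t)\le m_0\big[\Phi_k(t)+sa(1+b/t)\,\Phi_k'(t)\big]\qquad(t\ge b).\tag{S1.9}$$

Fix the first $k$ neurons. Let $P_x(y)$ describe the experiment so far, and let $Q_x(z)$ describe the observation of the new neuron $\psi$. Put
$$E_y=\{x:P_x(y)\ge e^{-3H}\max_{x'}P_{x'}(y)\}.$$
Call $y$ *bad* if $E_y$ contains $x,x'$ with $t|u(x)-u(x')|^2>64H$. For such $y$,
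$$\int\|P_\cdot(y)Q_\cdot(z)\|\,dz\le\sum_{x''}P_{x''}(y)\le e^{4H}\sqrt{P_x(y)P_{x'}(y)} .$$
Also $\int\sqrt{P_xP_{x'}}\,dy\le e^{-t|u(x)-u(x')|^2/8}\le e^{-8H}$, and there are at most $e^{2H}$ pairs. Bad values of $y$ thus contribute at most $e^{-2H}\le e^{-2H}\Phi$.

For any other $y$, split the norm over $E_y$ and its complement by the triangle inequality. The complement contributes at most
$$|S|^{-1/\alpha}\sum_{x\notin E_y}P_x(y)\le e^{-2H}\|P_\cdot(y)\|.$$

It remains to treat $E_y$. Let $\bar\psi$ be the mean of $\psi$, and $V$ the variance of $u$, under $\langle\cdot\rangle_y$ conditioned on $E_y$. Let $R$ be the density of $N(\sqrt a\,\bar\psi,1/s)$. Put $\theta=\alpha(\alpha-1)s/2$ and $\Delta=1+(\alpha-1)(1-s)$. A Gaussian integral gives
$$\int Q_x^\alpha R^{1-\alpha}dz=s^{(1-\alpha)/2}\Delta^{-1/2}e^{\theta a(\psi(x)-\bar\psi)^2/\Delta}\le e^{\alpha(\alpha-1)\eta^2/4}\,e^{\theta a(\psi(x)-\bar\psi)^2}.$$
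Here we used $\eta-\eta^2/2\le1-s\le\eta$ and $\log(1+z)\ge z-z^2/2$ for $z\ge0$. By Hölder's inequality,
$$\int\langle\mathbf 1_{E_y}Q_\cdot(z)^\alpha\rangle_y^{1/\alpha}dz\le e^{\gamma\eta^2/2}\big\langle\mathbf 1_{E_y}e^{\theta a(\psi-\bar\psi)^2}\big\rangle_y^{1/\alpha}.\tag{S1.10}$$

Average the exponential over $\psi$ and over the conditioned weights. Its linear term contributes at most $\theta aV$, because the gain is at most one.

The remainder is a convex function of $\psi(x)-\bar\psi$. By Jensen's inequality we may replace $\bar\psi$ by $\psi(x')$ for an independent $x'\in E_y$. Write $D=|u(x)-u(x')|$. Then $D^2\le64H/t$, so $\theta aA^2D^2\le1$ for $t\ge b$. The sub-Gaussian bound shows that the expected remainder is at most $4(\theta aA^2D^2)^2$. Since $D^2$ has mean $2V$, its average is at most $\theta a(b/t)V$.

Finally, $\langle\mathbf 1_{E_y}\rangle_yV\le\operatorname{Var}_yu$, and $z^{1/\alpha}\le1+(z-1)/\alpha$. The expectation of (S1.10) is therefore at most
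$$e^{\gamma\eta^2/2}\Big[1+\frac{\alpha-1}2\,sa\,(1+b/t)\operatorname{Var}_yu\Big].$$
Integrating against $\|P_\cdot(y)\|$, adding the two error terms and using (S1.8) proves (S1.9).

*Step 3: one layer.* Let $t(v)$ solve $t'=sa(1+b/t)$ with $t(0)=b$, and put $g_k(v)=\Phi_k(t(v))$. Then $g_{k+1}\le m_0(g_k+g_k')$. For any nonnegative $C^1$ function $g$,
$$\int_0^ve^{-z}(g+g')(v-z)\,dz=g(v)-e^{-v}g(0)\le g(v).$$
Let $\Gamma$ be an independent sum of $n$ standard exponential variables. Using the last inequality $n$ times gives
$$\mathbb E\big[g_n(v-\Gamma);\ \Gamma\le v\big]\le m_0^n\,g_0(v).\tag{S1.11}$$

Take $\zeta=\Lambda/\sqrt n$ and $v=n(1+\zeta)$. The differential equation gives $saz\le t(z)\le b+2saz$ for all $z\ge0$. It also gives
$$t(v)\le b+sav+b\log(t(v)/b)\le sa(v+C\gamma H\Lambda).$$
Given an incoming strength $t_{\rm in}$, choose $a$ so that this last expression equals $t_{\rm in}$. Then $g_0(v)\le\Phi_0(t_{\rm in})$.

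The left side of (S1.11) observes the output $F(u(X))$ of the layer at strength $an$. It also still observes $u(X)$, at strength at least $sa(v-\Gamma)$. We convert this leftover into an observation of the output.

Apply (S1.4) with $m=\sqrt{Hn}$ and take a union over pairs. Outside probability $e^{-H}$, the layer $F$ is $\sqrt\beta$-Lipschitz on $u(S)$, where $\beta=\exp(C\sqrt{H/n})$. On this event $\operatorname{Var}_yF(u)\le\beta\operatorname{Var}_yu$. By (S1.8), exchanging strength on $u$ for strength on $F(u)$ at the rate $\beta:1$ does not increase $\Phi$. We may therefore pass to an observation of $F(u(X))$ alone, at strength
$$t_{\rm out}=a\big[n+(s/\beta)(v-\Gamma)\big].$$
Write $\xi=\Gamma/n-1$. When $|\xi|\le\zeta$,
$$\log\frac{t_{\rm out}}{t_{\rm in}}\ge\eta-\Big(1-\frac s\beta\Big)\zeta-\frac s\beta\,\xi-2\zeta^2-\frac{C\gamma H\Lambda}n .\tag{S1.12}$$

*Step 4: iteration.* Start at strength $(4B)^{-2}$, where $\Phi\le2$ by (S1.8). Apply Step 3 to $T$ layers, with independent variables $\xi_j$.

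Let $\mathcal G$ be the event that all the Lipschitz bounds hold, all $|\xi_j|\le\zeta$, and $|\sum_j\xi_j|\le\Lambda$. By Bernstein's inequality its complement has probability at most $ne^{-H}+4ne^{-c\Lambda^2}$.

We have $T\eta=20p$ and $1-s/\beta\le\eta+C\sqrt{H/n}$. On $\mathcal G$, the losses in (S1.12) add up to at most
$$20p\zeta+\frac{Cp^2\Lambda}{\sqrt H}+\Lambda+\frac{Cp^2\Lambda^2}H+C\Lambda\le5p .$$
The final strength is thus at least $(4B)^{-2}e^{15p}\ge e^{5p}$.

Let $\Phi_*$ be the functional for observing the final image at strength $e^{5p}$. Iterating (S1.11) gives
$$\mathbb E[\Phi_*;\mathcal G]\le2m_0^{nT}\le6e^{\gamma H/50}.$$
Since $\gamma H\ge p^3$, Markov's inequality shows that $\Phi_*\le e^{\gamma H/25}$ outside probability $n^{-10}$.

*Step 5: the cover.* Let $u$ now be the final image, and put $\rho=e^{-p}/4$. Call $x$ *light* if less than a fraction $e^{-H/10}$ of $S$ has its image within $\rho$ of $u(x)$.

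Among the other points, choose a maximal subfamily whose images are more than $2\rho$ apart. Their $\rho$-neighborhoods are disjoint, so it has at most $e^{H/10}$ members. The balls of radius $2\rho$ about them cover the images of all points that are not light.

Write the final observation as $y=u(X)+e^{-5p/2}Z$. With probability at least $1/2$, the noise has norm at most $\rho/2$. For every $y$, the set $S_y$ of light points with image within $\rho/2$ of $y$ has fraction at most $e^{-H/10}$. Hölder's inequality gives
$$\tfrac12\,\mathbb P(X\text{ is light})\le\int\mathbb E\big[P_X(y)\mathbf 1\{X\in S_y\}\big]dy\le e^{-\gamma H/10}\,\Phi_* .$$
The light points therefore form a fraction at most $2e^{-3\gamma H/50}\le e^{-\gamma H/20}$. $\square$

**Completion of the proof.** Put $p_1=10^3p^2/\sqrt{c_0}$. Say that $\mathcal P(H)$ holds at a layer if the surviving image there is covered by $e^H$ balls of radius $e^{-p_1}$. Below, $C_*\ge1$ may depend on $C_0$. By (S1.3) and Lemma S1.2, $\mathcal P(4np)$ holds within $C_*p^4/4$ layers after the first.

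Suppose that $\mathcal P(H)$ holds with $p^5\le H\le4np$. We show that $\mathcal P(H/2)$ holds within $C_*p^5n/H$ further layers.

Run $m=\lfloor20p^2\rfloor+1$ phases, each of the length $T$ in Lemma S1.3. We have $mT\le\min(n,c_0p_1^2n/H)$. By Lemma S1.1(a), the surviving image of each ball stays within $e^{-p}/2$ of the image of its center throughout.

At the start of each phase, discard the centers whose images have norm above $2B$, since their balls have no survivors. Apply Lemma S1.3 to the remaining centers, and carry only the exceptional ones to the next phase. After $m$ phases at most $e^{H-mH/(20p^2)}<1$ centers remain, so there are none.

Each phase leaves behind a set covered by $e^{H/10}$ balls of radius $e^{-p}$. Follow all these sets to a common layer, $\lceil80p_1^3n/(\Lambda H)\rceil$ layers after the last phase. By Lemma S1.2, each surviving image is then covered by $e^{H/5}$ balls of radius $e^{-p_1}$. The total is $me^{H/5}\le e^{H/2}$, and the number of layers used is at most $C_*p^5n/H$.

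Set $H_*=4C_*p^5n/L$. If $H_*>4np$, the theorem follows from (S1.3). Otherwise halve $H$, starting from $4np$, until it falls below $H_*$. This uses at most $1+3C_*p^5n/H_*\le L$ layers.

Lemma S1.2 carries the last cover to layer $L$. It then has at most $e^{2H_*}$ balls, of radius at most $e^{-0.9p}\le\varepsilon$. The three lemmas were invoked at most $3n$ times in this argument, so the total failure probability is at most $1/n+3n^{-8}\le2/n$. $\square$

### Proof of Corollary 5.2

We first bound the image of a ball. Let $h$ be any number of consecutive He layers with input dimension $d'$. We claim that
$$\mathbb E\sup_{|x-x_0|\le r}|h(x)-h(x_0)|\le r\sqrt{2\pi d'}.\tag{S1.13}$$
The proof combines the sign symmetry used by Hanin and Nica (2020) with the two-point argument behind the contraction principle (Ledoux and Talagrand, 1991).

Let $g$ be an independent standard Gaussian vector. The left side of (S1.13) is at most $\sqrt{2\pi}\,\mathbb E\sup_xg^\top(h(x)-h(x_0))$. Working from the last layer backwards, replace the neurons one at a time by $u\mapsto\sqrt2\,\delta\,w^\top u$, with independent fair bits $\delta\in\{0,1\}$. We show that no replacement lowers the expected supremum.

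When a neuron with preactivation $z(x)$ is replaced, the later layers are already linear. The function being maximized is therefore $R+\varphi_1$, where
$$\varphi_1(x)=c\,[\sigma(z(x))-\sigma(z(x_0))],$$
$c$ is a random coefficient, and $R$ does not involve this neuron. Reversing the signs of its incoming weights, bias and outgoing weights preserves the law and fixes $R$. It turns $\varphi_1$ into
$$\varphi_2(x)=-c\,[\sigma(-z(x))-\sigma(-z(x_0))].$$
Both functions are nondecreasing in $cz(x)$, and $\varphi_1+\varphi_2=c\,[z(x)-z(x_0)]$. Given two points, we may evaluate both functions at the one with larger $cz$. This proves
$$\sup(R+\varphi_1)+\sup(R+\varphi_2)\le\sup(R+\varphi_1+\varphi_2)+\sup R,$$
which is the required comparison. The final function is linear, and its gradient has mean squared norm $d'$. This proves (S1.13).

Put $B_0=(nd/\varepsilon)^3$ and $\mathcal U=\{B_0^{-1}\le|u|\le B_0\}$. Both activations satisfy $\sigma(z)^2+\sigma(-z)^2\le z^2+2$, so $\mathbb E|h_l(0)|^2\le3l$. By (S1.13) and Markov's inequality, the following hold with probability $1-C/n$.

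- No input in the unit ball has a hidden vector of norm above $B_0$.
- For every $l$, the ball $\{|u|\le B_0^{-1}\}$ at layer $l$ is mapped into one ball of radius $\varepsilon$ at layer $L$.

Inputs that leave $\mathcal U$ therefore need at most $L$ additional balls.

It remains to check the hypotheses of Theorem 5.1 with $B=C(nd/\varepsilon)^4$. Condition (R1) holds because the weights are independent and sub-Gaussian.

For the Softplus, both branches equal the neuron. Its gradient is $|w|^2$-Lipschitz, and Markov's inequality gives (R2).

For the ReLU, the branches are $\sqrt2(w^\top u+b)$ and $0$, so (R2) is immediate. The event in (R3) can fail only if $|w^\top u+b|\le r|w|$. For $u\in\mathcal U$, some coordinate of $u$ has size at least $1/(\sqrt nB_0)$, so $w^\top u+b$ has density at most $C\sqrt nB_0$. The failure probability is at most
$$\mathbb P(|w|>r^{-1/2})+\mathbb P(|w^\top u+b|\le\sqrt r)\le C\sqrt nB_0\sqrt r\le B\sqrt r.\qquad\square$$

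### Proof of Proposition 5.3

Let $J$ be the Jacobian, and let $J_k$ consist of its first $k$ columns.

(a) We have $I_L(t)=\frac12\mathbb E\log\det(I+tJ^\top J)$, and the determinant is at least $t^k\det(J_k^\top J_k)$. By Gram–Schmidt, each layer multiplies $\det(J_k^\top J_k)$ by a product $\prod_{j<k}(\chi^2_{n-j}/n)$ of independent chi-square variables. Jensen's inequality gives $\mathbb E\log\chi_m^2\ge\log(m-2)$.

Take $k=\lfloor(n/L)\log t\rfloor$, so that $k\to\infty$ and $k=o(n)$. Then
$$I_L(t)\ge\frac k2\log t-(1+o(1))\frac{Lk^2}{4n}=(1-o(1))\frac n{4L}\log^2t .$$
Theorem 4.1 with $K=L$ gives the matching upper bound.

(b) Work at $x=e_1/2$ with $k=\lfloor n/L\rfloor$. Outside an event of probability $ne^{-cn}$, every layer has at least $n/4$ active neurons. The image of the first $k$ coordinate directions contains the current hidden vector, and we start Gram–Schmidt with that vector. Given its number $m\sim\mathrm{Bin}(n,1/2)$ of active neurons, a layer then multiplies $\det(J_k^\top J_k)$ by $\prod_{j<k}(2\chi^2_{m-j}/n)$.

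On $m\ge n/4$, the conditional mean of the reciprocal of this factor is at most $y^{-k}$, where $y=(2m-2k-2)/n\ge1/4$. There $-\log y\le(1-y)+C(1-y)^2$. The sub-Gaussian tail of $m$ therefore gives $\mathbb E[y^{-k};\,m\ge n/4]\le e^{Ck^2/n}$, provided that $k/n$ is below a small constant.

By Markov's inequality, $\det(J_k^\top J_k)\ge e^{-Ck}/n$ with probability $1-C/n$. The same argument with one column shows that all $|h_l(x)|\ge1/n$, with the same probability.

Consequently, with probability $1-C/n$, every preactivation at $x$ has absolute value at least $n^{-4}$. Each has an input gradient of mean squared norm at most $n$, so all these gradients have norm at most $n^2$ with probability $1-1/n$. The network is then linear on the ball of radius $n^{-6}$ about $x$. Comparing $k$-dimensional volumes shows that its image needs at least
$$n^{2k}\det(J_k^\top J_k)^{1/2}\ge n^k$$
balls of radius $n^{-8}$, for large $n$. $\square$

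### Proofs of Corollaries 6.1 and 6.2

For Corollary 6.1, let $\mu_Y$ be the posterior law of $X$ given the network and $Y=h_L(X)+\varepsilon Z$. Talagrand (1996) shows that the increasing triangular map $T_\mu$ from $N(0,I_d)$ to a law $\mu$ has mean squared displacement at most $2\,\mathrm{KL}(\mu\,\|\,N(0,I_d))$.

Put $\tilde X=T_{\mu_Y}(X')$. The expected divergence of $\mu_Y$ from the prior is $\mathcal I$, which gives the first bound.

Given $Y$ and the network, $X$ and $\tilde X$ are independent with law $\mu_Y$. Thus $\tilde X$ is standard Gaussian given the network, and $\mathbb E|h_L(\tilde X)-h_L(X)|^2$ is twice the mmse of $h_L(X)$. At $t=\varepsilon^{-2}$ this equals $4I_L'(t)$, which is at most $4I_L(t)/t$ by concavity. $\square$

For Corollary 6.2(a), two representations in one ball of radius $\varepsilon$ have scores that differ by at most $2\varepsilon$. If all their margins exceed $\varepsilon$, their sign vectors agree.

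For (b), apply Corollary 5.2 at radius $\varepsilon'=\varepsilon/(3\sqrt n)$, obtaining $N$ centers. By the Johnson–Lindenstrauss lemma there is a scaled orthogonal projection $P$, of rank $O(1+\log N)$ and norm at most $\sqrt n$, that shrinks no distance between centers by more than a factor 2. By Kirszbraun's theorem, its inverse on the projected centers extends to a 2-Lipschitz map $Q$. The error at any point of the image is at most $\varepsilon'+2\sqrt n\,\varepsilon'\le\varepsilon$. $\square$
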